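# Price Discrimination Is Necessary: PPAD Lower Bounds for Pareto Optimal Market Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel and Vazirani made Fisher markets with piecewise-linear, concave utilities tractable by adding a middleman who price discriminates perfectly. We prove converses that apply to every market model whose allocations are exactly Pareto optimal.

Under perfect price discrimination, if two buyers pay the same amount, neither values the other's bundle at more than twice her own. For concave utilities specified by linear programs, we show that replacing this factor of 2 by any constant below the golden ratio is PPAD-hard, even without production. Hence, unless P = PPAD, no anonymous tariff, however nonlinear, is both efficient and tractable for these utilities.

For separable utilities with production we obtain tight results. If bundles may be resold at the sellers' prices, the factor 2 is optimal. Moreover, consider the continuous, monotone, homogeneous policies that bound a buyer's bill in terms of the value and the cost of her bundle. Those that permit perfect price discrimination have an FPTAS, and all the others are PPAD-hard. Finally, for separable utilities without production, under two mild non-satiation assumptions, we reduce the factor from 2 to 5/4 + ε in polynomial time.

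## 1 Introduction

Computing a Fisher equilibrium is PPAD-hard for additively separable, piecewise-linear, concave (splc) utilities [3, 13]. Goel and Vazirani [7] responded by asking which changes to the model would restore tractability. They found one: a middleman who charges each buyer for the utility she receives. Their model accommodates production, satisfies both welfare theorems, and extends to non-separable utilities [12].

Perfect price discrimination is a drastic remedy. It gives very different deals to buyers who pay the same amount. One would prefer quantity discounts, bundling, a cap on markups, or at least a middleman who leaves buyers some of their surplus. The purpose of this paper is to determine whether such milder models can be tractable while keeping the first welfare theorem. To treat them all at once, we measure discrimination in the outcome itself.

Our first measure is *envy*: the largest factor by which a buyer prefers the bundle of someone who pays no more than she does. Buyers who choose from a common menu have envy 1, and perfect price discrimination has envy at most 2. We show that a Pareto optimal allocation with envy at most $\rho$ is PPAD-hard to find for every constant $1<\rho<(1+\sqrt5)/2\approx1.618$ (Theorem 7). The instances have equal budgets and no production; their utilities are non-separable and are given by linear programs. For such utilities this rules out every efficient form of second degree price discrimination, and of third degree price discrimination with given classes of buyers.

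Our second measure, *resale envy*, also lets the buyer exchange the other bundle at the sellers' prices. Perfect price discrimination again achieves 2. In the full model of [7], with splc utilities and production, every smaller constant is PPAD-hard (Corollary 6). This comes from a dichotomy for billing policies (Theorem 5): within a broad class, a policy is tractable if it permits perfect price discrimination and is PPAD-hard otherwise. For example, with production it is not enough for the middleman to keep 99% of the surplus.

These constants cannot be proved for splc utilities without production, unless P = PPAD. There, under mild assumptions, a middleman who charges roughly the geometric mean of value and cost brings both measures down to $5/4+\varepsilon$ in polynomial time (Theorem 11).

The closest earlier work is that of Tröbst and Vazirani [10]. They proved that exactly envy-free, Pareto optimal lotteries in matching markets are PPAD-hard to find, and that Nash bargaining is envy-free within a factor of 2. Garg, Tao and Végh [6] established the factor 2 for general concave utilities. We know of no earlier constant-factor lower bound for either of our measures. The constant inapproximability result of [5] concerns market clearing under uniform prices, and does not constrain other market models.

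Like the reductions of [2, 3, 13], ours pass information through the price of a purchase that a buyer makes inelastically. The new difficulty is that envy depends only on bundles, and a bundle need not reveal its price. We make Pareto optimality force at most two buyers from a large group to reveal it. They are chosen by a continuous rule that is itself PPAD-hard to evade.

### 1.1 Outline of the paper

Section 2 gives the model and the upper bound of 2. Section 3 gives two tools for the reductions. Section 4 proves the dichotomy for markets with production, and Section 5 the lower bound on envy. Section 6 gives the algorithm for separable utilities, and Section 7 lists open problems.

## 2 The Market Model

### 2.1 Buyers, production and outcomes

Goods are divisible. Buyer $i$ has money $m_i>0$ and a concave, non-decreasing utility function $u_i$ with $u_i(0)=0$. We call $u_i$ *polyhedral* if $u_i(x)$ is the optimal value of a given rational linear program whose right hand side is affine in $x$. In particular, splc utilities are polyhedral.

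The vectors of goods that the firms can jointly supply form a polytope $Y$. As in [7], it is given by linear constraints with auxiliary variables. There is *no production* if $Y$ is a single point. An allocation $x=(x_i)$ is feasible if $\sum_i x_i\le y$ for some $y\in Y$. We assume that each buyer has positive utility in some feasible allocation. Pareto optimality is always meant exactly.

An *outcome* consists of multipliers $\lambda_i>0$, prices $p\ge0$, an allocation $x$ and a vector $y\in Y$ such that:

1. $x_i$ maximizes $\lambda_iu_i(x_i)-p\cdot x_i$;
2. $y$ maximizes the profit $p\cdot y$ over $Y$;
3. $\sum_i x_i\le y$, with equality for every good of positive price.

By LP duality, the allocations of outcomes are exactly the maximizers of $\sum_i\lambda_iu_i$ for positive $\lambda$. In a polyhedral economy these are exactly the Pareto optimal allocations. So every model that satisfies the first welfare theorem produces outcomes, whatever it charges.

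The *value* of buyer $i$'s bundle is $v_i=\lambda_iu_i(x_i)$, and its *cost* is $c_i=p\cdot x_i$. By the first condition, $0\le c_i\le v_i$. Fisher's model requires $c_i=m_i$. Perfect price discrimination requires $v_i=m_i$; the buyer's rate in [7] is $1/\lambda_i$.

### 2.2 Two measures of discrimination

An allocation has *envy at most* $\rho$ if $u_i(x_k)\le\rho\,u_i(x_i)$ whenever $m_k\le m_i$.

Let $V_i(p,b)=\max\{u_i(z):p\cdot z\le b\}$. An outcome has *resale envy at most* $\rho$ if
$$V_i(p,\;m_ic_k/m_k)\le\rho\,u_i(x_i)\qquad\text{for all } i,k.$$
Here buyer $i$ spends her money on buyer $k$'s terms and then trades at prices $p$. This is a version of the price envy of [1], measured in utility. Resale envy at most $\rho$ implies envy at most $\rho$.

A *tariff* is an arbitrary function from bundles to payments. If all buyers face the same tariff and each takes a best affordable bundle, the envy is at most 1.

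### 2.3 Perfect price discrimination

The next two lemmas are essentially known [6, 7, 10].

**Lemma 1** *In any outcome, $\lambda_iV_i(p,b)\le v_i+b-c_i$. In particular, perfect price discrimination has resale envy at most 2.*

**Proof :** The inequality follows from the first condition on outcomes. If $v_k=m_k$ for all $k$, then $m_ic_k/m_k\le v_i$. □

**Lemma 2** *For polyhedral utilities with production and $0<\varepsilon\le1$, an outcome in which each $v_i$ is within a factor $1+\varepsilon$ of $m_i$ can be found in time polynomial in the input size and $1/\varepsilon$.*

**Proof :** Let $m=\sum_im_i$, and let $\bar u_i$ be the largest feasible utility of $i$. Take a concave, piecewise-linear function $W_i$ whose slopes at each $u\in[\bar u_im_i/(8m),\bar u_i]$ are within a factor $1+\varepsilon$ of $m_i/u$. Extend it linearly outside this interval.

Maximizing $\sum_iW_i(u_i(x_i))$ is a linear program of polynomial size. Its primal and dual solutions give an outcome in which $\lambda_i$ is a supergradient of $W_i$ at $u_i(x_i)$. Thus $v_i\le2m_i$ for all $i$, and so $\lambda_i\bar u_i\le\sum_kv_k\le2m$. If $u_i(x_i)$ were below the interval, we would have $\lambda_i\bar u_i\ge4m$. Hence it lies in the interval. □

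## 3 Two Tools for the Reductions

### 3.1 Inverter networks

An *inverter network* is a finite set of gates. Each gate $g$ has a set $\mathrm{in}(g)$ of one or two gates and a threshold $\theta_g\in\{-1,0,1\}$. Given real *signals* $s_g$, define the *command* of $g$ to be
$$D_g=\theta_g-\max_{f\in \mathrm{in}(g)}s_f .$$
The signals *solve* the network if, for every $g$,
$$D_g\ge1\ \Rightarrow\ s_g\ge2,\qquad\qquad D_g\le-1\ \Rightarrow\ s_g\le-2 .$$

**Lemma 3** *Solving an inverter network is PPAD-hard.*

**Proof :** We reduce from Pure-Circuit, which is PPAD-complete [4]. Its nodes take values in $\{0,1,\bot\}$, and each is the output of exactly one gate. A NOR gate must output 1 if both inputs are 0, and 0 if some input is 1. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input if it is in $\{0,1\}$.

Read $s\ge2$ as 1, $s\le-2$ as 0, and anything else as $\bot$. A gate of threshold 0 is then a NOR gate, or a NOT gate if it has one input. For PURIFY, feed the input $s$ to two gates of thresholds $-1$ and $1$, and follow each by a NOT gate. An input in $\{0,1\}$ is copied to both outputs. If $s\ge0$ the first output is 1, and if $s\le0$ the second is 0. □

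### 3.2 Continuous selection

A *linear circuit* computes a function from its inputs and rational constants, using addition, multiplication by rational constants, and max. We write $z^+=\max\{z,0\}$. Mehta [8] proved that it is PPAD-hard to find a fixed point of a map $[0,1]^2\to[0,1]^2$ given by a linear circuit.

For topological reasons, no continuous map can shrink the support of every nonzero vector in $\mathbf R^3_+$ to one or two of its elements. The next lemma hides the failures at such fixed points.

**Lemma 4** *Given a linear circuit $f:[0,1]^2\to[0,1]^2$ and $n$ in unary, one can construct in polynomial time a linear circuit $\mathrm{Sel}:\mathbf R^n_+\to\mathbf R^n_+$ such that:*

1. *The support of $\mathrm{Sel}(\omega)$ is contained in that of $\omega$ and has at most two elements.*
2. *From any rational $\omega$ with $\max_k\mathrm{Sel}(\omega)_k<\max_k\omega_k$, a fixed point of $f$ can be computed in polynomial time.*

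**Proof :** On the triangle $\Delta=\{w\in\mathbf R^3_+:w_1+w_2+w_3=1\}$ define
$$\hat f(w)=\big(f_1/2,\ f_2/2,\ 1-f_1/2-f_2/2\big),$$
where $f$ is evaluated at $(\min\{1,2w_1\},\min\{1,2w_2\})$. A fixed point $w$ of $\hat f$ gives the fixed point $(2w_1,2w_2)$ of $f$.

There is a $\delta=2^{-\mathrm{poly}}$ such that any rational $w\in\Delta$ with $\|w-\hat f(w)\|_1\le2\delta$ yields an exact fixed point. Indeed, fix the choices made by the max gates at $w$, and minimize $\|w'-\hat f(w')\|_1$ over the points $w'\in\Delta$ consistent with them. This is a linear program whose optimum has polynomial bit size, independently of $w$. For small enough $\delta$ the optimum is therefore zero.

Extend $\hat f$ homogeneously to $\mathbf R^3_+$ by replacing each constant input $c$ with $c(w_1+w_2+w_3)$. Consider the operation $w\mapsto(w-\hat f(w))^+$. It never enlarges the support, since $\hat f\ge0$. Its result has a zero coordinate, since the coordinates of $w-\hat f(w)$ sum to zero. Its result has sum $\frac12\|w-\hat f(w)\|_1$, which is at least $\delta\|w\|_1$ unless $w$ yields a fixed point.

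Apply this operation in turn to every triple of coordinates of $\omega$, and multiply the final vector by $2\delta^{-n^3}$. Zeros persist, so at the end every triple contains a zero. This gives the first property. If no step yields a fixed point, the final sum is at least $2\|\omega\|_1$, which gives the second. □

## 4 With Production, Only Perfect Price Discrimination Is Tractable

A *policy* is a pair of functions $A\le B$ on $\{(v,c):0\le c\le v\}$. Both are continuous, non-decreasing in each argument and homogeneous of degree one, and $A(1,1)>0$. They are the least and the greatest amounts that may be charged for a bundle of value $v$ and cost $c$. An outcome is *admissible* if
$$A(v_i,c_i)\le m_i\le B(v_i,c_i)\qquad\text{for all } i.$$
It is *$\varepsilon$-admissible* if both inequalities hold up to a factor $1+\varepsilon$. Within these limits, bills may depend on the whole market in any way.

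A policy *permits perfect price discrimination* if $A(v,c)\le\kappa v\le B(v,c)$ for some constant $\kappa$ and all $v,c$. The constant only fixes the scale of $(\lambda,p)$. By monotonicity, the condition is equivalent to $A(1,1)\le B(1,0)$.

We will prove the following theorem in this section.

**Theorem 5** *Fix a policy, and consider markets with splc utilities and production.*

1. *If the policy permits perfect price discrimination, an $\varepsilon$-admissible outcome can be found in time polynomial in the input size and $1/\varepsilon$.*
2. *Otherwise, finding one is PPAD-hard for some constant $\varepsilon>0$, even on instances with equal budgets that have an admissible outcome.*

The second case includes $A=B=\theta v+(1-\theta)c$ for every $0\le\theta<1$. It also includes every cap on markups, that is, $A=c$ and $B=\mu c$ for a constant $\mu\ge1$.

The first part follows from Lemma 2 by scaling. For the second, assume $B(1,0)<A(1,1)$. The relaxed policy $(A/(1+\varepsilon),(1+\varepsilon)B)$ satisfies the same inequality for small $\varepsilon$, so it suffices to decode admissible outcomes. Scale so that $A(1,1)=1$, and let $b=B(1,1)\ge1$.

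### 4.1 The construction

Fix a rational $0<\eta<1/10$ with
$$\frac{(1+\eta)^2}{1-\eta}\,B(1+4\eta,4\eta)<1. \tag{1}$$
Given a network with $N$ gates, make one copy of it for each *scale* $\sigma=(1+\eta)^\ell/2\le2b$, where $\ell\ge0$ is an integer. Let $\sigma_g$ be the scale of gate $g$, and let $R$ be the total number of gates.

Every buyer has one dollar. There are $R$ *anchors*, whose utility is their amount of good 0. Each gate $g$ has a buyer and two goods, a *personal good* and a *staple*. Her utility for amounts $z$ and $q$ of these is $z+\min\{q,\sigma_g\}$.

There is one firm, with $R$ units of labor. It can produce any non-negative amounts $z_0$ of good 0, $z_g$ of the personal goods and $q_g$ of the staples such that
$$z_0+\sum_gz_g+(1-\eta)\sum_g(q_g-K_g)^+\le R. \tag{2}$$
Here the free capacity is $K_g=\sigma_g(1+\eta^2D_g/N)$, and the commands are computed from the signals $s_g=z_g/(\eta\sigma_g)-2$.

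Each $K_g$ is a minimum of affine functions, so (2) can be written with linear constraints and auxiliary variables. The left hand side of (2) is convex, and its slope in each $z_g$ lies in $[1,1+\eta]$.

### 4.2 Proof of Theorem 5

Consider an admissible outcome. Each buyer has $c_i=A(c_i,c_i)\le A(v_i,c_i)\le1$.

Let $p_0,p'_g,p_g$ be the prices of good 0, the personal goods and the staples. Since $\lambda>0$, the prices $p_0$ and $p'_g$ are positive. In particular, buyer $g$ receives exactly $z_g$ of her personal good. Each anchor has value equal to cost, so she receives at least $1/(bp_0)$ of good 0.

Let $\pi$ be the firm's Lagrange multiplier for (2). Profit maximization gives:

- $p_0=\pi$;
- $p'_g\le(1+\eta)\pi$, and $p'_g\ge\pi$ if $z_g>0$;
- $p_g\le(1-\eta)\pi$, with equality if $q_g>K_g^+$, and $p_g=0$ if $q_g<K_g$.

The anchors consume at most $R$ units, so $\pi\ge1/b$. The firm's profit is at least $\pi R$ and equals $\sum_ic_i\le2R$, so $\pi\le2$. Hence some scale $\sigma$ satisfies
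$$1<(1-\eta)\pi\sigma\le1+\eta .$$
We claim that the signals of this copy solve the network. Let $g$ be one of its gates.

Suppose $D_g\le-1$, so that $K_g<\sigma$. If $z_g>0$, then $\lambda_g=p'_g>p_g$, and the buyer takes at least $\sigma$ of her staple. Then $p_g=(1-\eta)\pi$, and her cost exceeds 1, a contradiction. So $z_g=0$ and $s_g=-2$.

Suppose $D_g\ge1$, so that $K_g>\sigma$. At a positive price, at most $\sigma$ of the staple would be sold, giving $q_g<K_g$. Therefore $p_g=0$, and
$$v_g\le p'_g(\sigma+z_g),\qquad c_g=p'_gz_g .$$
If $z_g<4\eta\sigma$, then by (1),
$$B(v_g,c_g)\le(1+\eta)\pi\sigma\,B(1+4\eta,4\eta)<1,$$
a contradiction. So $s_g\ge2$. This proves the claim, and a solving copy can be found by checking all of them.

It remains to show that these markets have an admissible outcome under every policy. We follow Negishi [9]. For $\lambda$ in the unit simplex, the triples $(p,x,y)$ that satisfy the three conditions on outcomes form a non-empty convex set, with closed graph. These sets are uniformly bounded, because $Y$ is compact and contains a positive vector. Map $(\lambda,p,x,y)$ to this set of triples, paired with the weight vectors supported on the buyers who minimize $A(\max\{v_i,c_i\},c_i)$. Kakutani's theorem gives a fixed point.

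At the fixed point some price is positive, so some $c_k$ is positive. Then $\lambda_k>0$, so $k$ is a minimizer and the minimum is positive. Hence all the $v_i$ and $\lambda_i$ are positive, and all the $A(v_i,c_i)$ are equal. Scaling $(\lambda,p)$ makes them 1.

Finally, the conditions on outcomes define a finite union of rational polyhedra, so there are rational $\varepsilon$-admissible outcomes nearby. □

**Corollary 6** *For splc utilities with production and any fixed $1<\rho<2$, it is PPAD-hard to find an outcome with resale envy at most $\rho$. Resale envy $2+\varepsilon$ is achievable in time polynomial in the input size and $1/\varepsilon$.*

**Proof :** The second statement follows from Lemmas 1 and 2. For the first, use the construction for $A=c$ and $B=c+(\rho-1)v$. The outcome found above for this policy has equal costs, and so has resale envy 1.

Given any outcome with resale envy at most $\rho$, scale it so that $\max_kc_k=1$. If buyer $i$'s linear good has price $p'$, then $V_i(p,1)\ge u_i(x_i)+(1-c_i)/p'$. Hence $1\le B(p'u_i(x_i),c_i)$. The proof above used only this inequality and $c_i\le1$. □

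## 5 A Lower Bound on Envy

We now drop prices, resale and production. Our main theorem is the following.

**Theorem 7** *Fix $1<\rho<(1+\sqrt5)/2$. For markets with polyhedral utilities, equal budgets and no production, it is PPAD-hard to find a Pareto optimal allocation with envy at most $\rho$.*

Our instances have solutions. Every buyer will be strictly increasing in one good, so a competitive equilibrium from equal incomes is Pareto optimal and envy-free [11]. It lies in the projection of a face of a rational polyhedron, and this projection consists of Pareto optimal allocations. Nearby points of it, of polynomial bit size, have envy at most $\rho$.

Let us first describe the idea. Each gate is now a large team of buyers, who regard their staple as a substitute for good 0. If the staple is expensive, the best-off member is made to hold her utility in the form of good 0, where others can envy it. This bounds the team's utility from above. If the staple is free, the largest holder of good 0 is made to hold the staple as well. The team's envy of her bounds its utility from below.

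Only a few buyers can be made to do this, or their demand would overwhelm the signals. Nor can they be named in advance, since the allocation could treat them specially. Lemma 4 chooses them.

### 5.1 The goods and the teams

From an instance of a PPAD-complete problem, construct an inverter network with $N$ gates and a map $f$ as in Lemma 4. A solution to either one solves the instance.

We may assume that $\rho$ is rational. Let
$$\eta=\frac{1+1/\rho-\rho}{22}\in\Big(0,\frac1{22}\Big),\qquad M=\lceil48N/\eta^2\rceil,\qquad S=4M+9 .$$
Make a copy of the network for each scale $\sigma=(1+\eta)^\ell/20\le4$, where $\ell\ge0$ is an integer. Each gate $g$, of scale $\sigma_g$, has a team $T_g$ of $M$ buyers, called *members*. Let $n$ be the total number of members.

The goods are:

- good 0, and a staple $g$ for each gate; let $J$ denote the set of these goods;
- a *ticket* for each member $k$;
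- a *voucher* for each member $k$ and each $j\in J$;
- one further good $e$.

Let $d$ be the total number of staples, tickets and vouchers; each has supply $S$. Good 0 has supply $R=dS+8n$, and good $e$ has supply 1.

Suppose member $k\in T_g$ holds $x_{kj}$ of each $j\in J$, $t_k$ of her own ticket and $r_{kj}$ of her own vouchers. Her utility is
$$u_k=(1-\eta)w_k+\eta\min\{w_k,t_k\}+\zeta\sum_{j\in J}\min\{x_{kj},r_{kj}\},$$
where
$$w_k=x_{k0}+\min\{x_{kg},\sigma_g\}.$$
The number $\zeta>0$ is chosen below. Tickets will report the levels $w_k$, and vouchers will determine how ties are broken.

### 5.2 The allowances

We define several functions of the vector $t\ge0$ of tickets. The signals and capacities are
$$s_g=\frac{\frac1M\sum_{k\in T_g}t_k-(\rho+17\eta)\sigma_g}{\eta\sigma_g},\qquad K_g=(M+3D_g)\sigma_g .$$
For $k\in T_g$, let
$$\omega^g_k=\Big(\min\Big\{t_k-\max_{i\in T_g}t_i+\eta\sigma_g,\ \ \min_{i\in T_g}t_i-\sigma_g,\ \ (M-2)\sigma_g-K_g\Big\}\Big)^+,$$
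$$a_{k0}=\min\Big\{t_k,\ \tfrac{160}{\eta}\,\mathrm{Sel}(\omega^g)_k\Big\},\qquad h_k=\max\{t_k-\sigma_g,\ a_{k0}\}.$$
Let $h=\max_kh_k$ and $\omega_k=(h_k-(1-\eta)h)^+$, where $k$ now ranges over all members. For every member $k$ and every gate $g$, let
$$a_{kg}=\min\Big\{\sigma_g,\ \ \tfrac{160}{\eta}\,\mathrm{Sel}(\omega)_k,\ \ \big(K_g-(M+2)\sigma_g\big)^+\Big\}.$$
We call the numbers $a_{kj}$ *allowances*. They are computed by a linear circuit of polynomial size.

Every wire of a linear circuit is a difference $P-P'$ of two convex functions. The standard induction uses
$$\max\{P-P',\,Q-Q'\}=\max\{P+Q',\,Q+P'\}-(P'+Q'),$$
and exchanges the two parts on multiplication by a negative constant. It produces circuits of polynomial size that combine affine functions by sums, maxima and non-negative multiples.

Write $a_{kj}=P_{kj}-P'_{kj}$ in this way. Both parts have Lipschitz constant $2^{\mathrm{poly}}$, and their epigraphs are described by polynomially many linear constraints with auxiliary variables.

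### 5.3 The anchors

For amounts $t,q,r$ of tickets, staples and vouchers, define
$$\Gamma(t,q,r)=\frac\eta4\sum_kt_k+\sum_g\big(q_g-K_g(t)\big)^++2\zeta\sum_{k,j}\max\big\{r_{kj}+P'_{kj}(t),\,P_{kj}(t)\big\}.$$
Each $K_g$ is concave, so $\Gamma$ is convex. The last maximum equals $P_{kj}(t)+(r_{kj}-a_{kj}(t))^+$. Thus, viewing $\Gamma$ as a cost, a voucher is free up to its allowance and costs $2\zeta$ per unit beyond it.

Choose $\zeta=2^{-\mathrm{poly}}$ so that $\zeta dS\le\eta/20$, and so that the last term of $\Gamma$ has slope at most $\eta/16$ in absolute value in each $t_k$. The slope of the middle term in $t_k$ lies between 0 and $3N/(M\eta)\le\eta/16$. Hence
$$\text{the slope of }\Gamma\text{ in each }t_k\text{ lies in }[\eta/8,\ \eta/2]. \tag{3}$$
All slopes of $\Gamma$ lie in $[0,1]$.

For $z\in\mathbf R^d_+$ let $G(z)=\Gamma(S\mathbf 1)-\Gamma((S\mathbf 1-z)^+)$. This function is concave and non-decreasing, and $0=G(0)\le G\le dS$.

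The remaining buyers are $R$ identical *anchors*. An anchor who holds $z_0$ of good 0, $z_e$ of good $e$ and the vector $z$ of the other goods has utility
$$F=z_0+z_e\,G(z/z_e),$$
where the second term is 0 if $z_e=0$. This function is concave, non-decreasing and homogeneous of degree one. It is polyhedral: take the linear program for $G$ and multiply its constant terms by $z_e$.

This completes the construction, which has polynomial size.

### 5.4 Consequences of Pareto optimality

Fix a rational Pareto optimal allocation with envy at most $\rho$. For a member $i\in T_g$ and any buyer $k$, the bound on envy gives
$$\rho\,(w_i+\eta/20)\ \ge\ (1-\eta)\big(x_{k0}+\min\{x_{kg},\sigma_g\}\big). \tag{4}$$

Since $F$ is superadditive, some anchor has utility at most $(R+dS)/R\le2$. Her envy is at most $\rho<2$, so every member has $x_{k0}\le4$ and $w_k\le8$. Therefore the anchors hold at least $R/2$ of good 0.

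Give the anchors all unallocated goods, all of good $e$, and every ticket or voucher held by a member whose own it is not. Nobody loses. So utilities are unchanged, the allocation remains Pareto optimal, and (4) still holds for all members $k$.

Let $q_g$ be the amount of staple $g$ held by members. The pooled bundle of the anchors now has utility
$$F=\text{constant}-\sum_{\text{members }k}x_{k0}-\Gamma(t,q,r). \tag{5}$$

We may treat the anchors as one agent with this utility. Indeed, if the pool changes, redivide it in proportion to their old utilities. By homogeneity and superadditivity, no anchor loses if (5) does not decrease, and some anchor gains if it increases.

Below, $\delta>0$ denotes a sufficiently small amount.

**Lemma 8** *Every member $k$ has $t_k\le w_k$, with equality if $x_{k0}>0$. Moreover, $r_{kj}\le a_{kj}(t)$ for all $j\in J$.*

**Proof :** If $t_k>w_k$, she can return the excess at no loss, and by (3) the anchors gain. Hence $t_k\le w_k\le8<S$.

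Suppose $t_k<w_k$ and $x_{k0}>0$. Give her $\delta$ of her ticket in exchange for $\eta\delta/2$ of good 0. By (3) the anchors do not lose. She gains at least $\eta\delta-(1-\eta+\zeta)\eta\delta/2>0$.

Suppose $r_{kj}>a_{kj}$. Take back $\delta$ of this voucher and give her $2\zeta\delta$ of good 0. The anchors are indifferent, and she gains at least $(1-\eta)2\zeta\delta-\zeta\delta>0$.

Each case contradicts Pareto optimality. □

**Lemma 9** *For every member $k$ and every $j\in J$, $x_{kj}\ge a_{kj}(t)$. Consequently, $x_{k0}\ge h_k$.*

**Proof :** Suppose $x_{kj}<a_{kj}$. Raising $r_{kj}$ to $a_{kj}\le8$ costs the anchors nothing. After that, any increase in $x_{kj}$ strictly increases the term $\min\{x_{kj},r_{kj}\}$ of her utility. We show how to increase $x_{kj}$ with $t$ fixed, without reducing any other term of her utility or the utility of anyone else.

*Case 1: $j$ is a staple $g$.* Since $a_{kg}>0$, we have $K_g>(M+2)\sigma_g$. At most two members have a positive allowance for $g$. By Lemma 8, these two and the members of $T_g$ have no use for more than $\sigma_g$ of the staple each, and the other members have no use for it at all.

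If some member holds more than this, move $\delta$ of her excess to $k$. Otherwise $q_g\le(M+2)\sigma_g<\min\{K_g,S\}$, and the anchors can give $\delta$ to $k$ at no loss.

*Case 2: $j=0$.* Let $k\in T_g$. Since $a_{k0}>0$, we have $\omega^g_k>0$. So every $i\in T_g$ has $w_i\ge t_i>\sigma_g$, and $K_g<(M-2)\sigma_g$. In particular, all allowances for staple $g$ are zero, and no member holds a voucher for it.

Since $x_{k0}<t_k\le w_k$, member $k$ holds some of staple $g$. Exchanging $\delta$ of it for $\delta$ of good 0 does not reduce $w_k$. It remains to find a partner for this exchange.

If $q_g>K_g$, the anchors are indifferent to it, by (5). Otherwise $q_g<(M-2)\sigma_g$, so at least three members of $T_g$ hold less than $\sigma_g$ of the staple. One of them, say $i$, has $a_{i0}=0$, and hence $r_{i0}=0$. She holds some of good 0, because $w_i>\sigma_g$. So she is indifferent to the exchange.

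Both cases contradict Pareto optimality. Finally, $x_{k0}\ge w_k-\sigma_g\ge t_k-\sigma_g$ for $k\in T_g$, so $x_{k0}\ge h_k$. □

### 5.5 Recovering a solution

Evaluate Sel on $\omega$ and on all the $\omega^g$. If some evaluation yields a fixed point of $f$, we are done. So assume that none of them decreases the largest coordinate.

**Lemma 10** *The signals $s_g(t)$ solve some copy of the network.*

**Proof :** By Lemma 9, $h\le4$. Some anchor holds at least $1/2$ of good 0. Applying (4) to this holding, a member of scale $1/20$ has $w_i>1/5$. She therefore holds good 0, so $t_i=w_i$ and $h\ge3/20$.

Thus $h/(\rho(1+5\eta))$ lies in $[1/20,4]$. Let $\sigma$ be the largest scale not exceeding it. Then
$$\rho(1+5\eta)\sigma\le h\le\rho(1+7\eta)\sigma. \tag{6}$$

Let $g$ be a gate of scale $\sigma$. Some member holds at least $h$ of good 0. So by (4) and (6), every $i\in T_g$ has
$$w_i\ge(1-\eta)(1+5\eta)\sigma-\eta\sigma\ge(1+\eta)\sigma .$$
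By Lemma 8, $t_i=w_i$ for all $i\in T_g$.

Suppose $D_g\le-1$. Then $K_g\le(M-3)\sigma$, and the member of $T_g$ with the most tickets has $\omega^g_i=\eta\sigma\ge\eta/20$. Hence some $k\in T_g$ has $\frac{160}\eta\mathrm{Sel}(\omega^g)_k\ge8$. For this member $a_{k0}=t_k$, so $t_k\le h$. Also $\omega^g_k>0$, and therefore
$$\max_{i\in T_g}t_i<t_k+\eta\sigma\le h+\eta\sigma\le(\rho+15\eta)\sigma .$$
This gives $s_g\le-2$.

Suppose $D_g\ge1$. Then $K_g\ge(M+3)\sigma$. Since $\max_k\omega_k=\eta h\ge\eta/20$, some member $k$ has $\omega_k>0$ and $a_{kg}=\sigma$. By Lemma 9, she holds at least $\sigma$ of staple $g$ and at least $(1-\eta)h\ge\rho\sigma$ of good 0. By (4), every $i\in T_g$ has
$$t_i\ \ge\ (1-\eta)(1+1/\rho)\sigma-\eta\sigma\ \ge\ (1+1/\rho-3\eta)\sigma\ =\ (\rho+19\eta)\sigma .$$
This gives $s_g\ge2$. □

A solving copy can be found by checking all of them. This completes the proof of Theorem 7.

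## 6 Separable Utilities Without Production

In this section utilities are splc and there is one unit of each good. A *segment* is a linear piece of positive slope in some buyer's utility for some good. We make two **assumptions**:

1. The segments of each good have total length greater than 1.
2. Each buyer has a segment of infinite length.

**Theorem 11** *Under these assumptions, for every fixed $\varepsilon>0$, an outcome with resale envy at most $5/4+\varepsilon$ can be found in polynomial time.*

### 6.1 Comparing two outcomes

Given $\lambda$, the *bid* of a segment of buyer $i$ is $\lambda_i$ times its slope. Let $p_j(\lambda)$ be the largest number such that the segments of good $j$ bidding at least that much have total length greater than 1.

An allocation $x$ maximizes $\sum_i\lambda_iu_i$ if and only if each good $j$ is sold out, its segments bidding above $p_j(\lambda)$ are full, and those bidding below are empty. In that case $(\lambda,p(\lambda),x)$ is an outcome.

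The map $p(\cdot)$ is monotone and homogeneous. Hence it does not expand the distance $\mathrm{dist}(z,z')=\max_i|\log(z_i/z'_i)|$.

**Lemma 12** *Let $x$ and $x'$ be maximizers for $\lambda$ and $\lambda'$. Among the buyers who maximize $\lambda_i/\lambda'_i$, one has $u_i(x_i)\ge u_i(x'_i)$.*

**Proof :** Let $I$ be the set of these buyers, and scale so that $\lambda\le\lambda'$ with equality exactly on $I$. Fix a good, and let $p\le p'$ be its two prices.

If $p<p'$, every segment of $I$ that is used in $x'$ is full in $x$. If $p=p'$, every segment outside $I$ that is used in $x$ is full in $x'$. So $I$ receives at least as much of the good in $x$ as in $x'$. Moreover, on $I$ the two allocations differ only in segments that bid exactly $p$.

In both cases the good contributes at least as much to $\sum_{i\in I}\lambda_iu_i$ under $x$ as under $x'$. Summing over goods proves the lemma. □

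### 6.2 Billing at reference prices

Fix a rational $0<\gamma\le1/4$, and let $\alpha=1/2+\gamma$ and $\eta=\gamma^2$. Let $E_i(q,u)$ be the least cost of utility $u$ for buyer $i$ at prices $q>0$. Define the bill
$$\Phi_i(\lambda_i,u;q)=(\lambda_iu)^\alpha\,\min\{\lambda_iu,\ E_i(q,u)\}^{1-\alpha}.$$
It is increasing in $\lambda_i$ and in $u$. Fix $\ell_0>0$ with $\ell_0\bar u_i<m_i$ for all $i$, where $\bar u_i$ is as in Lemma 2.

**Lemma 13** *Given rational $q\ge p(\ell_0\mathbf 1)$ of polynomial size, one can find in polynomial time a vector $\lambda\ge\ell_0\mathbf 1$ and a maximizer $x$ for it such that*
$$e^{-2\eta}m_i\le\Phi_i(\lambda_i,u_i(x_i);q)\le e^{2\eta}m_i\quad\text{for all } i. \tag{7}$$
*The $\lambda_i$ are bounded by a number $2^{\mathrm{poly}}$ that does not depend on $q$.*

**Proof :** Let $\ell_k=(1+\eta)^k\ell_0$ for $0\le k\le L$, where $L$ is chosen below. For each $i$ and $k$, use bisection to find a dyadic $b_{ik}$ with
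$$m_i\le\Phi_i(\ell_k,b_{ik};q)\le(1+\eta/4)m_i .$$
Passing from $\ell_k$ to $\ell_{k+1}$ multiplies $\Phi_i$ by a factor between $(1+\eta)^{1/2}$ and $1+\eta$. So $b_{ik}$ decreases with $k$. Also $b_{i0}\ge m_i/\ell_0>\bar u_i$.

Let $W_i$ be the concave function with slope $\ell_k$ on $[b_{i,k+1},b_{ik}]$ and slope $\ell_L$ below $b_{iL}$. Solve the linear program $\max\sum_iW_i(u_i(x_i))$. Its dual gives supergradients $\lambda_i\in[\ell_0,\ell_L]$ for which $x$ is a maximizer.

If $\lambda_i<\ell_L$, then for some $k$ we have $\lambda_i\in[\ell_k,\ell_{k+1}]$ and $u_i(x_i)\in[b_{i,k+1},b_{ik}]$, which gives (7). If $\lambda_i=\ell_L$, the upper bound in (7) still holds.

It remains to exclude the latter case. Some buyer $i$ receives at least an equal share of the most expensive good, so her utility $u$ is at least $2^{-\mathrm{poly}}$. The lower bound on $q$ gives $E_i(q,u)\ge2^{-\mathrm{poly}}$. The upper bound in (7) then gives $\lambda_i\le2^{\mathrm{poly}}$, and hence all prices are at most $2^{\mathrm{poly}}$.

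No infinite segment bids above its good's price, so all multipliers are at most $2^{\mathrm{poly}}$. This bound depends on neither $q$ nor $L$. Choose a polynomial $L$ for which $\ell_L$ exceeds it. □

### 6.3 Proof of Theorem 11

Suppose Lemma 13 returns $\lambda$ and $\lambda'$ on inputs $q$ and $q'$. By symmetry, assume that $\max_i\lambda_i/\lambda'_i=e^r$, where $r=\mathrm{dist}(\lambda,\lambda')$. For the buyer given by Lemma 12, the ratio of the two bills is at least $\exp(\alpha r-(1-\alpha)\mathrm{dist}(q,q'))$. By (7),
$$\alpha\,\mathrm{dist}(\lambda,\lambda')\le(1-\alpha)\,\mathrm{dist}(q,q')+4\eta .$$

Start with $\lambda^0=\ell_0\mathbf 1$, and obtain $\lambda^{k+1}$ by applying Lemma 13 to $q=p(\lambda^k)$. The iterates stay in a fixed range, so the bisection points, and hence the iterates, have uniformly polynomial size. Since $p(\cdot)$ does not expand distances,
$$\mathrm{dist}(\lambda^{k+1},\lambda^k)\le\Big(\frac{1-\alpha}\alpha\Big)^k\mathrm{dist}(\lambda^1,\lambda^0)+\frac{4\eta}{2\alpha-1}.$$
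The last term equals $2\gamma$. So after polynomially many steps the distance is at most $3\gamma$.

Output $\lambda=\lambda^{k+1}$, its allocation, and $p=p(\lambda)$. We have $\mathrm{dist}(p,q)\le3\gamma$ and $E_i(p,u_i(x_i))=c_i\le v_i$. Hence (7) gives
$$e^{-2\gamma}m_i\le v_i^\alpha c_i^{1-\alpha}\le e^{2\gamma}m_i .$$
In particular, every buyer's cost is at most $e^{2\gamma}$ times her money. Writing $z=c_i/v_i\in[0,1]$, Lemma 1 bounds the resale envy of buyer $i$ by
$$1+e^{4\gamma}z^{1/2-\gamma}-z .$$
As $\gamma\to0$, this converges uniformly on $[0,1]$ to $1+\sqrt z-z\le5/4$. A small enough constant $\gamma$ proves the theorem. □

## 7 Discussion

For polyhedral utilities, and assuming P ≠ PPAD, the least envy compatible with Pareto optimality and tractability lies between the golden ratio and 2. We have not determined it. For splc utilities we prove no lower bound on envy; Corollary 6 concerns resale envy and uses production.

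The proof of Theorem 7 uses exponentially small slopes, and so depends on Pareto optimality being exact. We leave open what can be achieved with a small loss of efficiency.

Finally, our conclusion about third degree price discrimination takes the classes of buyers as given. It would be interesting to know how many classes suffice when the middleman may choose them himself.
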